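# Power Versus Exponentiated Updates for Linear Prediction with the Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line learner receives $N$ probability forecasts at each trial and is compared with their best fixed convex combination. Suppose this combination has total loss at most $K$. For the square loss, Kivinen and Warmuth showed that the Exponentiated Gradient (EG) algorithm has loss $K+O(\sqrt{K\ln N}+\ln N)$ on sequences of any length, and they asked for loss bounds for the log loss. We show that for the log loss no algorithm has a bound of this form, and we determine what can be achieved instead. On sequences of unrestricted length the minimax loss is
$$(1+o(1))\,K\max\{1,\log_K N\}\qquad(K\to\infty),$$
uniformly in $N\ge2$ and in the alphabet size $m\ge2$. It is attained by a new linear-time update in which weights decay polynomially. For fixed $m$, the same formula holds for $N\times N$ density matrices, while for $L_p$ balls with $1<p\le2$ we obtain bounds independent of the dimension. If the number $\ell$ of trials is known, a padded version of EG has additional loss at most $\sqrt{8m\ell\ln N}$. None of the bounds requires the forecasts to stay away from zero.

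## 1 Introduction

We want to know whether multiplicative updates still escape the curse of dimensionality when predictions are scored by the log loss. Consider a learner that receives an instance $\mathbf x_t\in[0,1]^N$ and must predict an outcome $y_t\in[0,1]$. Assume that for some probability vector $\mathbf u$, the predictions $\mathbf u\cdot\mathbf x_t$ have total square loss at most $K$. The analysis of Kivinen and Warmuth [KW95] bounds the loss of a tuned EG algorithm by
$$K+\sqrt{2K\ln N}+\tfrac12\ln N. \tag{1}$$
The bound is logarithmic in $N$, and the number of trials does not appear in it. It comes from a distance function between weight vectors, which both defines the update and serves as a potential in an amortized analysis.

When the inputs are probabilities, the natural loss is the log loss, which measures code length and likelihood. Kivinen and Warmuth left this case open. Their method is now known to be essentially optimal for the class of convex Lipschitz losses [SST11, GSJ24], but the log loss is not Lipschitz.

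We show that the analogue of (1) is false for every algorithm, and we find the correct replacement. For large $K\le N$, the best loss that can be guaranteed is
$$(1+o(1))\,K\,\frac{\ln N}{\ln K}. \tag{2}$$
The dimension now multiplies the loss of the best predictor. For example, if $K=\sqrt N$, then (1) is $(1+o(1))K$, whereas with the log loss every algorithm can be forced to lose about $2K$. The lower bound needs only Boolean instances and outcomes. The upper bound holds for every finite alphabet, even when the outcomes are themselves distributions.

Behind (2) is a trade-off. If an algorithm guarantees loss $aK+b$ for all $K$, then $b\ge a(N^{1/a}-1)/30$. For every $a>1$, our *Power Update* (PU) algorithm achieves
$$b=\Big(\frac a{a-1}\Big)^2a\,(N^{1/a}-1).$$
Thus any constant ratio $a$ costs a power of the dimension, and the exponent is exactly $1/a$. The algorithm fits the framework of [KW95], with the relative entropy replaced by a distance function that depends on $a$.

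The method extends to other comparison classes through a single differential inequality. For binary outcomes and the unit ball of $L_p$, where $1<p\le2$ and $1/p+1/q=1$, it gives the bound $2K+O(q)$ in every dimension. For the square loss, $L_1$ behaves like $L_p$ with $p$ close to $1$ [Gen03]. For the log loss these cases are very different. Finally, a logarithmic dependence on $N$ can be recovered, with leading coefficient $1$, if the bound may grow with the number of trials and the alphabet size.

## 2 Framework of analysis

Let $\Delta_n$ be the set of probability vectors in $\mathbf R^n$, and fix $N,m\ge2$. At trial $t$ the algorithm

1. receives an *instance* consisting of forecasts $\mathbf x_{t,1},\dots,\mathbf x_{t,N}\in\Delta_m$,
2. gives a *prediction* $\hat{\mathbf y}_t\in\Delta_m$, and
3. receives an *outcome* $\mathbf y_t\in\Delta_m$ and incurs the loss $L(\mathbf y_t,\hat{\mathbf y}_t)$, where
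$$L(\mathbf y,\hat{\mathbf y})=\sum_{k=1}^m y_k\ln\frac{y_k}{\hat y_k}.$$

If $\mathbf y$ is the $k$th unit vector, this is the usual log loss $-\ln\hat y_k$. For $m=2$ we identify a distribution with the probability of the symbol $1$, so that an instance is a vector in $[0,1]^N$.

We write $\mathrm{Loss}(A,S)$ for the total loss of an algorithm $A$ on a trial sequence $S$. A *comparison vector* $\mathbf u\in\Delta_N$ predicts $\sum_iu_i\mathbf x_{t,i}$ and has total loss $\mathrm{Loss}(\mathbf u,S)$. The *minimax loss* is
$$V(K,N,m)=\inf_A\ \sup\Big\{\mathrm{Loss}(A,S):\min_{\mathbf u\in\Delta_N}\mathrm{Loss}(\mathbf u,S)\le K\Big\}.$$
The supremum is over sequences of all finite lengths. The infimum is over all algorithms, whether or not they predict with a weight vector.

A symbol to which all $N$ forecasts give probability zero is omitted from all sums at that trial. If the outcome gives it positive probability, every comparison vector has infinite loss and there is nothing to prove.

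Several related problems are well understood. Against the best single forecast, the additional log loss is at most $\ln N$ [HKW98]. For convex combinations in the noise-free case $K=0$, relative entropy arguments giving a bound of order $\ln N$ go back to Littlestone, Long, and Warmuth [LLW95]. Helmbold, Kivinen, and Warmuth [HKW99] bounded the log loss of a logistic neuron. There the transfer function makes the gradients bounded, and the comparison class is a different one.

For convex combinations, portfolio algorithms give additional loss $O(N\ln\ell)$ in $\ell$ trials [Cov91], or $O(\sqrt{N\ell\ln N})$ in linear time [OLL17]. Tsai, Lin, and Li [TLL23] have bounds in terms of the comparison loss, but these are polynomial in $N$ and grow with $\ell$. The $O(\sqrt{\ell\ln N})$ bound for EG [HSSW98] needs inputs bounded away from zero. For general classes there are minimax bounds in terms of $\ell$, based on covering numbers [RS15, BFR20, JPR25]. We know of no earlier determination of $V$ for growing $K$.

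## 3 The algorithm

The algorithm $\mathrm{PU}(a)$ has one parameter $a>1$. Throughout the paper,
$$\beta=1-1/a.$$
The algorithm keeps weights $w_{t,i}\in(0,1]$, which need not sum to $1$. The uniform start vector has $w_{1,i}=1/N$. At trial $t$ the algorithm computes
$$\mathbf f_t=\sum_iw_{t,i}\,\mathbf x_{t,i}$$
and predicts $\hat{\mathbf y}_t=\mathbf f_t/\sum_iw_{t,i}$. After seeing the outcome it sets
$$\lambda_{t,k}=\Big(\frac{y_{t,k}}{f_{t,k}}\Big)^{1/a}-1,\qquad
w_{t+1,i}^{-1/a}=w_{t,i}^{-1/a}-\beta\,\boldsymbol\lambda_t\cdot\mathbf x_{t,i}. \tag{3}$$
Lemma 3 shows that the right-hand side is always at least $1$, so the update is well defined. A trial takes $O(mN)$ arithmetic operations and evaluations of powers, which is linear in the size of the instance.

## 4 Motivating the algorithm

The update differs from EG both in the rate at which weights decay and in the quantity that replaces the gradient.

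To see why the rate must change, let $N=m=2$. Present the instance $(0,1)$ with outcome $0$ for $\ell$ trials, and then once with outcome $1$. The comparison vector with $u_2=1/(\ell+1)$ has loss at most $1+\ln(\ell+1)$. An algorithm with a bound $aK+b$ must therefore predict at least a constant times $\ell^{-a}$ at the last trial. With a uniform start and a constant learning rate $\eta$, EG predicts at most $e^{-\eta\ell}$. Additive updates of $w^{-1/a}$ are the natural way to get the required decay.

The gradient of the loss contains the ratios $y_k/f_k$, which can be too large to use. Since we may charge $a$ times the loss of the comparison vector, their $a$th roots suffice. Let $\mathbf y,\mathbf g\in\Delta_m$, let $\mathbf f$ have positive components, and put $\lambda_k=(y_k/f_k)^{1/a}-1$. From $\ln z\le z-1$ we get
$$\sum_ky_k\ln\frac{y_k}{f_k}-aL(\mathbf y,\mathbf g)
=a\sum_{k:\,y_k>0}y_k\ln\frac{g_k(1+\lambda_k)}{y_k}
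\le a\,\boldsymbol\lambda\cdot\mathbf g. \tag{4}$$
The right-hand side is linear in the competing forecast $\mathbf g$.

The distance function that goes with these choices is
$$d_a(\mathbf u,\mathbf w)=\frac a\beta\sum_i\Big(u_iw_i^{-1/a}+\frac{w_i^\beta}{a-1}-\frac{u_i^\beta}\beta\Big).$$
It is nonnegative because $u\mapsto u^\beta$ is concave. For $\mathbf u,\mathbf w\in\Delta_N$ it tends to the relative entropy as $a\to\infty$. The vector $\mathbf w_{t+1}$ in (3) minimizes $d_a(\mathbf w,\mathbf w_t)-a\sum_iw_i\,\boldsymbol\lambda_t\cdot\mathbf x_{t,i}$.

Up to scaling, $d_a$ is the Bregman divergence of the Tsallis entropy, which is familiar from bandit problems [AB09, ALT15] and from tempered versions of EG [AW20]. For positive outcomes, the limit of (3) as $a\to\infty$ is the iterative scaling step of Darroch and Ratcliff [DR72]. What appears to be new is the pairing of $d_a$ with (4), with the same exponent in both.

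## 5 Worst-case loss bounds

### 5.1 The basic proof method

Following [KW95], we show at each trial that the loss of the algorithm, minus $a$ times the loss of $\mathbf u$, is at most the decrease in the distance to $\mathbf u$. Inequality (4) takes care of the terms that depend on $\mathbf u$. The remaining terms split into $N$ scalar inequalities once each weight is compared with its posterior probability given the outcome.

### 5.2 Upper bounds for PU

**Theorem 1.** *Let $a>1$ and $\mathbf w_1\in(0,1]^N$. For every trial sequence $S$ and every $\mathbf u\in\Delta_N$,*
$$\mathrm{Loss}(\mathrm{PU}(a),S)\le a\,\mathrm{Loss}(\mathbf u,S)+d_a(\mathbf u,\mathbf w_1).$$
*In particular, for the uniform start vector,*
$$\mathrm{Loss}(\mathrm{PU}(a),S)\le a\,\mathrm{Loss}(\mathbf u,S)+\frac a{\beta^2}\,(N^{1/a}-1). \tag{5}$$

We begin with the scalar inequality.

**Lemma 2.** *Let $0<w\le1$, $0\le\nu\le1$, and $\lambda=(\nu/w)^{1/a}-1$. Then $w^{-1/a}-\beta\lambda\ge1$ and*
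$$\int_0^{\beta\lambda}(w^{-1/a}-s)^{-a}\,ds\le\frac\beta a\,(\nu-w). \tag{6}$$

**Proof.** Put $v=w^{1/a}$ and $z=\nu^{1/a}$. Since $v,z\le1$,
$$w^{-1/a}-\beta\lambda=\frac{1-\beta(z-v)}v\ge\frac{1-\beta+\beta v}v\ge1.$$
Fix $v$ and regard both sides of (6) as functions of $z$. Both vanish at $z=v$. Their derivatives are $\beta v^{a-1}(1-\beta(z-v))^{-a}$ and $\beta z^{a-1}$. The ratio of the first to the second is
$$\left(\frac{(v/z)^\beta}{1-\beta(z-v)}\right)^a.$$

For $v<z\le1$, concavity of $r\mapsto r^\beta$ gives
$$(v/z)^\beta\le1-\beta(z-v)/z\le1-\beta(z-v),$$
so the ratio is at most $1$. For $0<z<v$, convexity of $r\mapsto r^{-\beta}$ gives
$$(z/v)^{-\beta}\ge1+\beta(v-z)/v\ge1+\beta(v-z),$$
so the ratio is at least $1$. Hence the left-hand side of (6) minus the right-hand side is largest at $z=v$, where it is zero. □

**Lemma 3.** *If $\mathbf w_t\in(0,1]^N$, then $\mathbf w_{t+1}\in(0,1]^N$, and for every $\mathbf u\in\Delta_N$,*
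$$L(\mathbf y_t,\hat{\mathbf y}_t)-aL\Big(\mathbf y_t,\sum_iu_i\mathbf x_{t,i}\Big)\le d_a(\mathbf u,\mathbf w_t)-d_a(\mathbf u,\mathbf w_{t+1}).$$

**Proof.** We drop the index $t$ and write $\mathbf w'$ for $\mathbf w_{t+1}$. Let $W=\sum_iw_i$, $\mathbf g=\sum_iu_i\mathbf x_i$, and
$$\nu_i=w_i\sum_kx_{i,k}\,\frac{y_k}{f_k}.$$
The definition of $\mathbf f$ gives $\sum_i\nu_i=1$, so $\nu_i\in[0,1]$. Since $\mathbf x_i$ is a probability vector, Jensen's inequality gives
$$\boldsymbol\lambda\cdot\mathbf x_i\le(\nu_i/w_i)^{1/a}-1.$$
The first claim of Lemma 2 now shows that the right-hand side of the update (3) is at least $1$. Hence $w_i'\in(0,1]$.

The integral in (6) increases with its upper limit. Therefore
$$\frac{(w_i')^\beta-w_i^\beta}{a-1}=\int_0^{\beta\boldsymbol\lambda\cdot\mathbf x_i}(w_i^{-1/a}-s)^{-a}\,ds\le\frac\beta a(\nu_i-w_i).$$
Summing over $i$ and using (3), we obtain
$$d_a(\mathbf u,\mathbf w)-d_a(\mathbf u,\mathbf w')\ge a\,\boldsymbol\lambda\cdot\mathbf g+W-1.$$
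On the other hand, $L(\mathbf y,\hat{\mathbf y})=\sum_ky_k\ln(y_k/f_k)+\ln W$. By (4),
$$L(\mathbf y,\hat{\mathbf y})-aL(\mathbf y,\mathbf g)\le a\,\boldsymbol\lambda\cdot\mathbf g+\ln W.$$
The lemma follows from $\ln W\le W-1$. □

**Proof of Theorem 1.** Sum Lemma 3 over the trials and use $d_a\ge0$. For the uniform start vector,
$$d_a(\mathbf u,\mathbf w_1)=\frac a{\beta^2}\Big(N^{1/a}-\sum_iu_i^\beta\Big),$$
and $\sum_iu_i^\beta\ge\sum_iu_i=1$. □

### 5.3 Lower bounds

A comparison vector can spread its weight over $s$ variables and pay about $\ln s$ each time one of them is needed. We make the learner pay about $\ln N$ on each of these occasions. A similar exchange between a factor $a$ and a term of order $N^{1/a}$ occurs in Gagie's work on the space needed to store an approximation of a distribution [Gag06].

**Theorem 4.** *Let $m=2$ and let $s\in\{1,\dots,N\}$. There is a distribution on trial sequences $S$ with Boolean instances and outcomes such that always*
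$$\min_{\mathbf u\in\Delta_N}\mathrm{Loss}(\mathbf u,S)\le s(1+\ln s),$$
*while every algorithm $A$, even a randomized one, satisfies*
$$\mathrm E\,\mathrm{Loss}(A,S)\ge s\ln(N/2).$$
*For $s=1$ these two bounds can be replaced by $0$ and $\ln N$.*

**Proof.** Let $n=\lfloor N/s\rfloor$ and choose $s$ disjoint groups of $n$ variables. The sequence has one stage for each group. List the $n$ unit vectors of the group, and repeat the list $s$ times. Choose $\tau$ uniformly from $\{1,\dots,ns\}$, independently of the other stages. The stage consists of the first $\tau$ instances on the list. The last of them has outcome $1$, and the others have outcome $0$.

Let $\mathbf u$ give weight $1/s$ to the variable that ends each stage. Within a stage, $\mathbf u$ predicts $1/s$ on the unit vector of that variable. On all other instances it correctly predicts $0$. Its loss in the stage is zero if $s=1$, and otherwise at most
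$$(s-1)\ln\frac s{s-1}+\ln s\le1+\ln s.$$

Now condition on the earlier stages and on the random choices of $A$. Let $\pi_1,\dots,\pi_{ns}$ be the predictions that $A$ would make along the list if all outcomes were $0$. Its loss in the stage is $-\ln Q(\tau)$, where
$$Q(\tau)=\pi_\tau\prod_{j<\tau}(1-\pi_j).$$
Since $\sum_\tau Q(\tau)\le1$, Jensen's inequality gives expected loss at least $\ln(ns)$. Finally, $ns\ge N/2$, and $ns=N$ when $s=1$. □

The theorem applies to every $m\ge2$, since the adversary need only use two symbols.

**Corollary 5.** *Let $a\ge1$. If an algorithm satisfies $\mathrm{Loss}(A,S)\le a\,\mathrm{Loss}(\mathbf u,S)+b$ for all $S$ and all $\mathbf u\in\Delta_N$, then $b\ge a(N^{1/a}-1)/30$.*

**Proof.** Suppose first that $N^{1/a}\ge4e^2$. Take $s=\lfloor(N/2)^{1/a}/e^2\rfloor$, which is at least $N^{1/a}/(4e^2)$. Theorem 4 gives
$$b\ge s\big(\ln(N/2)-a(1+\ln s)\big)\ge as\ge aN^{1/a}/30.$$
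Otherwise $z=(\ln N)/a$ is less than $\ln(4e^2)$, and so
$$a(N^{1/a}-1)=\frac{e^z-1}z\ln N\le9\ln N.$$
The case $s=1$ of Theorem 4 gives $b\ge\ln N$. □

For $a\ge2$, the additive term in (5) is thus optimal to within an absolute constant. An additive term polylogarithmic in $N$ requires $a=\Omega(\ln N/\ln\ln N)$.

### 5.4 The minimax loss

When $a$ is tuned to $K$, the leading constants of the two bounds agree.

**Theorem 6.** *There are absolute constants $C$ and $K_0$ such that for all $N,m\ge2$ and $K\ge K_0$,*
$$1-\frac C{\ln K}\ \le\ \frac{V(K,N,m)}{K\max\{1,\log_KN\}}\ \le\ 1+\frac{C\ln\ln K}{\ln K}.$$
*The upper bound is achieved by $\mathrm{PU}(a)$ for a suitable $a$. Moreover, $V(0,N,m)=\ln N$.*

**Proof.** For the upper bound, put
$$M=\max\{N,K\},\qquad j=\lfloor\ln K-3\ln\ln K\rfloor,\qquad a=\frac{\ln M}j.$$
For large $K$ we have $j\ge1$ and
$$N^{1/a}\le e^j\le\frac K{\ln^3K},\qquad \beta\ge1-\frac j{\ln K}\ge\frac1{\ln K}.$$
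The bound (5) is therefore at most $aK(1+1/\ln K)$. Also $a=(1+O(\ln\ln K/\ln K))\log_KM$.

For the lower bound with $K\le N$, apply Theorem 4 with $s=\lfloor K/\ln K\rfloor$. For large $K$ we have $s(1+\ln s)\le K$ and
$$s\ln(N/2)\ge\big(1-O(1/\ln K)\big)K\log_KN.$$
For $K>N$, let all forecasts be $1/2$, and let the outcomes be $\lfloor K/\ln2\rfloor$ fair random bits. Every comparison vector has loss at most $K$, and every algorithm has expected loss at least $K-\ln2$.

For $K=0$, use Theorem 4 with $s=1$ and let $a\to\infty$ in (5). □

In the range $K_0\le K\le N$, the learner does not need to know $K$. Run a copy of $\mathrm{PU}((\ln N)/j)$ for each integer $1\le j<\ln N$. Average their predictions with weights proportional to $e^{-\Lambda_j}/(j(j+1))$, where $\Lambda_j$ is the loss of copy $j$ so far. The function $\hat{\mathbf y}\mapsto e^{-L(\mathbf y,\hat{\mathbf y})}$ is concave, being a multiple of a weighted geometric mean. Hence the loss at each trial is at most the decrease in the logarithm of the total weight, as in [HKW98]. The total loss exceeds that of copy $j$ by at most $\ln(j(j+1))$. For the $j$ used in the proof this is $O(\ln\ln K)$. The running time grows by a factor $O(\ln N)$.

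### 5.5 A probabilistic setting

For large alphabets, the value (2) is already reached on random data generated by the comparison vector itself. Let $m=N\ge K$, and let the $i$th forecast always be the point mass at $i$. Draw a list of $n=\lfloor K\rfloor$ independent uniform symbols, and let $\mathbf u$ be its empirical distribution. Generate $\ell=\lfloor K/\ln K\rfloor$ outcomes by choosing independent uniform positions on the list.

The loss of $\mathbf u$ is at most $\ell\ln n\le K$. At each trial the chosen position is new with probability at least $1-\ell/n$. In that case the outcome is uniform and independent of the past. Every algorithm therefore has expected loss at least
$$(1-\ell/n)\,\ell\ln N=(1-o(1))K\log_KN.$$

## 6 Other comparison classes

### 6.1 A condition on the potential

Let $\mathcal U$ be a compact convex subset of a Euclidean space. An instance now consists of $m$ affine functions
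$$x_k(\mathbf u)=c_k+\bar{\mathbf x}_k\cdot\mathbf u$$
that are nonnegative and sum to $1$ on $\mathcal U$. The comparison vector $\mathbf u$ gives symbol $k$ the probability $x_k(\mathbf u)$.

The setting of Section 2 is the case $\mathcal U=\Delta_N$. The two-sided estimate of Theorem 6 also holds for the unit ball of $L_1$. Indeed, that ball is the convex hull of $2N$ points, which gives the upper bound. For the lower bound, an instance $\mathbf x\in[0,1]^N$ extends from $\Delta_N$ to the ball as $\mathbf u\mapsto(1+(2\mathbf x-\mathbf 1)\cdot\mathbf u)/2$.

Let $\Psi$ be a continuously differentiable convex function whose gradient lies in the relative interior of $\mathcal U$. We call $\Psi$ an *$(a,\kappa,D)$-potential* if it has the following two properties.

1. For all $\boldsymbol\theta$ and all $\mathbf u\in\mathcal U$, we have $\boldsymbol\theta\cdot\mathbf u-\Psi(\boldsymbol\theta)+\Psi(\mathbf 0)\le D$.
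2. For all $\boldsymbol\theta$ and every component $x$ of an instance, the function $f(s)=x(\nabla\Psi(\boldsymbol\theta+s\bar{\mathbf x}))$ satisfies
$$f'(s)\le\kappa f(s)^{1+1/a} \tag{7}$$
at all but finitely many $s$.

For the square loss one needs only that $f'$ be bounded. Condition (7) also requires small probabilities to move slowly.

The corresponding algorithm starts with $\boldsymbol\theta_1=\mathbf 0$ and predicts $f_{t,k}=x_{t,k}(\nabla\Psi(\boldsymbol\theta_t))$. With $\boldsymbol\lambda_t$ as in (3), it updates
$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\frac{a\beta}{m\kappa}\sum_k\lambda_{t,k}\,\bar{\mathbf x}_{t,k}. \tag{8}$$
If $f_{t,k}=0$, then $x_{t,k}$ vanishes on all of $\mathcal U$. As before, we may assume $y_{t,k}=0$, and we set $\lambda_{t,k}=0$.

**Theorem 7.** *Let $1<a<\infty$, and let $\Psi$ be an $(a,\kappa,D)$-potential. For all $S$ and all $\mathbf u\in\mathcal U$, the algorithm (8) has loss at most*
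$$a\,\mathrm{Loss}(\mathbf u,S)+m\kappa D/\beta.$$

**Proof.** Let $P(\boldsymbol\theta)=\Psi(\boldsymbol\theta)-\boldsymbol\theta\cdot\mathbf u$. By the first property, the total decrease of $P$ is at most $D$.

Fix a trial, and write $g_k=x_k(\mathbf u)$ and $f_k(s)=x_k(\nabla\Psi(\boldsymbol\theta+s\bar{\mathbf x}_k))$. Then $f_k(0)=f_k$ and
$$P(\boldsymbol\theta+\tau\bar{\mathbf x}_k)-P(\boldsymbol\theta)=\int_0^\tau(f_k(s)-g_k)\,ds. \tag{9}$$
For $f_k>0$, condition (7) says that $f_k(s)^{-1/a}+\kappa s/a$ is nondecreasing. Let $\tau_k=a\beta\lambda_k/\kappa$. By Lemma 2, the quantity $f_k^{-1/a}-\kappa s/a$ is positive for $s$ between $0$ and $\tau_k$. In this range $f_k(s)$ is at most $(f_k^{-1/a}-\kappa s/a)^{-a}$ if $s\ge0$, and at least that value if $s\le0$. For either sign of $\tau_k$, Lemma 2 with $w=f_k$ and $\nu=y_k$ gives
$$\int_0^{\tau_k}f_k(s)\,ds\le\frac a\kappa\int_0^{\beta\lambda_k}(f_k^{-1/a}-s)^{-a}\,ds\le\frac\beta\kappa(y_k-f_k).$$
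The right-hand sides sum to zero over $k$.

The updated vector $\boldsymbol\theta'$ is the average of the $m$ vectors $\boldsymbol\theta+\tau_k\bar{\mathbf x}_k$. Convexity of $P$ and (9) therefore give
$$P(\boldsymbol\theta)-P(\boldsymbol\theta')\ge\frac{a\beta}{m\kappa}\,\boldsymbol\lambda\cdot\mathbf g.$$
By (4), $L(\mathbf y,\mathbf f)-aL(\mathbf y,\mathbf g)\le(m\kappa/\beta)(P(\boldsymbol\theta)-P(\boldsymbol\theta'))$. Now sum over the trials. □

### 6.2 Dual norms

Let $\mathcal U$ be the unit ball of $L_p$ in $\mathbf R^N$. For $m=2$ the possible forecasts include $(1+\mathbf u\cdot\mathbf x)/2$ with $\|\mathbf x\|_q\le1$. Our potential is a radial modification of the one used by the $p$-norm algorithms [GLS01, Gen03].

**Theorem 8.** *Let $1<p\le2$, $1/p+1/q=1$, and $a>1$. The unit ball of $L_p$ has an $(a,\kappa,D)$-potential with $\kappa=a(2q-1)$ and $D=1/(a-1)$. Hence, in every dimension and for all $\|\mathbf u\|_p\le1$, the algorithm (8) has loss at most*
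$$a\,\mathrm{Loss}(\mathbf u,S)+m(2q-1)/\beta^2.$$

**Proof.** Let $\Psi(\boldsymbol\theta)=\psi(\|\boldsymbol\theta\|_q)$, where $\psi(0)=0$ and $\psi'(\rho)=1-(1+\rho)^{-a}$. This function is convex and continuously differentiable, and its gradient has $L_p$ norm less than $1$. The first property holds because $\rho-\psi(\rho)\le1/(a-1)$.

A nonzero component of an instance has the form $x(\mathbf u)=c(1+\boldsymbol\xi\cdot\mathbf u)$, with $0<c\le1$ and $\|\boldsymbol\xi\|_q\le1$. Fix $\boldsymbol\theta\ne\mathbf 0$ and let $\rho=\|\boldsymbol\theta\|_q$. Let $\gamma\in[-1,1]$ be the derivative of the $L_q$ norm at $\boldsymbol\theta$ in the direction $\boldsymbol\xi$. By Hölder's inequality, the second derivative of the norm in this direction is
$$\frac{q-1}\rho\Big(\sum_i(|\theta_i|/\rho)^{q-2}\xi_i^2-\gamma^2\Big)\le\frac{q-1}\rho(1-\gamma^2).$$

Put $r=1/(1+\rho)$ and $z=1+\boldsymbol\xi\cdot\nabla\Psi(\boldsymbol\theta)=1+(1-r^a)\gamma$. Then $z\ge r^a$ and $z\ge1-|\gamma|$. Using also $1-r^a\le a(1-r)$, we get
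$$\psi''(\rho)=ar^{a+1}\le az^{1+1/a},\qquad \frac{\psi'(\rho)}\rho\le ar\le az^{1/a},\qquad1-\gamma^2\le2z.$$
The second derivative of $\Psi$ in the direction $\bar{\mathbf x}=c\boldsymbol\xi$ is therefore at most
$$c^2\Big(\psi''(\rho)\gamma^2+(q-1)\frac{\psi'(\rho)}\rho(1-\gamma^2)\Big)\le a(2q-1)(cz)^{1+1/a}.$$
Since $cz=x(\nabla\Psi(\boldsymbol\theta))$, this proves (7) except where the line passes through the origin. If $\boldsymbol\xi=\mathbf 0$, then (7) is trivial. □

Let $B=m(2q-1)$. If $\mathrm{Loss}(\mathbf u,S)\le K$ with $K>0$, the choice $a=1+(B/K)^{1/3}$ gives loss at most $(K^{1/3}+B^{1/3})^3$. For fixed $m$ and $p$, the ratio of this bound to $K$ tends to $1$, independently of $N$.

Taking $q=\ln N$ does not contradict Corollary 5. Boolean sign vectors must then be divided by $e$ to lie in the unit ball of $L_q$. This changes the square loss by a constant factor, but it keeps all forecasts of the $L_1$ ball away from zero.

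### 6.3 Density matrices

Let $\mathcal U$ be the set of positive semidefinite Hermitian $N\times N$ matrices of trace $1$. An instance consists of positive semidefinite matrices $X_1,\dots,X_m$ with sum $I$, and $x_k(U)=\mathrm{tr}(UX_k)$. This is the problem of predicting measurements of a quantum state. The matrix version of EG [TRW05] handles it for Lipschitz losses [ACH+18].

**Theorem 9.** *For $a>1$, the density matrices have an $(a,\kappa,D)$-potential with $\kappa=2a$ and $D=(N^{1/a}-1)/\beta$. Consequently, for fixed $m$, their minimax loss is $(1+o(1))K\max\{1,\log_KN\}$ as $K\to\infty$, uniformly in $N\ge2$.*

**Proof.** For Hermitian $\Theta$, let
$$\Psi(\Theta)=\min_{\mu>\lambda_{\max}(\Theta)}\Big(\mu+\frac{\mathrm{tr}\,(\mu I-\Theta)^{1-a}}{a-1}\Big).$$
The expression is jointly convex in $(\mu,\Theta)$, so $\Psi$ is convex. The minimizer is the unique $\mu$ for which $W=(\mu I-\Theta)^{-a}$ has trace $1$. It depends smoothly on $\Theta$, and $\nabla\Psi(\Theta)=W$.

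We have $\Psi(0)=N^{1/a}/\beta$. Keeping only the largest term of the trace gives $\Psi(\Theta)\ge\lambda_{\max}(\Theta)+1/\beta$. This proves the first property.

Let $0\preceq X\preceq I$ and $f=\mathrm{tr}(WX)$. If we hold $\mu$ fixed at its minimizing value, we get an upper bound on $\Psi$ that touches it at $\Theta$. Let $z_i$ be the eigenvalues of $\mu I-\Theta$. In a corresponding eigenbasis, the Daleckii–Krein formula [Bha97, Theorem V.3.3] gives the second derivative of this upper bound in the direction $X$ as
$$\sum_{i,j}|X_{ij}|^2\,\frac{z_i^{-a}-z_j^{-a}}{z_j-z_i}.$$
Here the quotient is read as $az_i^{-a-1}$ when $z_i=z_j$. For $z_i\le z_j$ it is at most $az_i^{-a}z_j^{-1}$, because $1-r^a\le a(1-r)$ for $r=z_i/z_j$. Hence the second derivative of $\Psi$ is at most
$$2a\,\mathrm{tr}(WXW^{1/a}X)\le2af\,\big\|X^{1/2}W^{1/a}X^{1/2}\big\|,$$
where the norm is the operator norm.

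For a unit vector $\xi$, the vector $\zeta=X^{1/2}\xi$ has length at most $1$. Hölder's inequality gives
$$\zeta^*W^{1/a}\zeta\le(\zeta^*W\zeta)^{1/a}\le f^{1/a}.$$
This proves (7) with $\kappa=2a$.

Theorem 7 now gives (5) with the additive term multiplied by $2m$. The tuning of Theorem 6 yields the upper bound on the minimax loss. The lower bound follows from Theorem 6 by using diagonal instances. □

## 7 Bounds in terms of the number of trials

The sequences in Theorem 4 have length of order $sN$, which makes it expensive to reserve even a small probability for every symbol. On shorter sequences the learner can afford to do so.

Let $\Psi$ be an $(\infty,\kappa,D)$-potential, meaning that (7) reads $f'\le\kappa f$. Since $f\le1$, every $(a,\kappa,D)$-potential qualifies. Fix $\delta>0$, start from $\boldsymbol\theta_1=\mathbf 0$, and compute $f_{t,k}$ as in Section 6.1. The *padded* algorithm uses
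$$\hat y_{t,k}=\frac{f_{t,k}+2\delta}{1+2m\delta},\qquad
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\frac\delta\kappa\sum_k\frac{y_{t,k}}{f_{t,k}+\delta}\,\bar{\mathbf x}_{t,k}.$$
Adding $\delta$ to the denominator resembles implicit exploration in bandit algorithms [KNVM14]. The prediction is padded by twice that amount, and the surplus pays for the second-order term of the update.

**Theorem 10.** *With $\delta=\sqrt{\kappa D/(2m\ell)}$, the padded algorithm has loss at most*
$$\mathrm{Loss}(\mathbf u,S)+\sqrt{8m\kappa D\ell}$$
*for every $\mathbf u\in\mathcal U$ and every sequence $S$ of at most $\ell$ trials.*

**Proof.** We use the notation from the proof of Theorem 7. Let $r_k=\delta/(f_k+\delta)\le1$. The vector $\boldsymbol\theta'$ is the average of the vectors $\boldsymbol\theta+(r_k/\kappa)\bar{\mathbf x}_k$ with weights $y_k$. For $s\ge0$ we have $f_k(s)\le f_ke^{\kappa s}$. By convexity, (9), and the inequality $e^r\le1+r+r^2$ for $r\in[0,1]$,
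$$\kappa\big(P(\boldsymbol\theta')-P(\boldsymbol\theta)\big)\le\sum_ky_k\big(r_k(f_k-g_k)+f_kr_k^2\big).$$
Now $f_kr_k^2=\delta r_k(1-r_k)\le\delta\ln(1+r_k)$. Therefore
$$\begin{aligned}
\frac\kappa\delta\big(P(\boldsymbol\theta)-P(\boldsymbol\theta')\big)
&\ge\sum_ky_k\Big(\frac{g_k-f_k}{f_k+\delta}-\ln\frac{f_k+2\delta}{f_k+\delta}\Big)\\
&\ge\sum_ky_k\ln\frac{g_k+\delta}{f_k+2\delta}\\
&\ge L(\mathbf y,\hat{\mathbf y})-L(\mathbf y,\mathbf g)-2m\delta.
\end{aligned}$$
Summing over the trials bounds the additional loss by $\kappa D/\delta+2m\delta\ell$. □

For $\mathcal U=\Delta_N$, take $\Psi(\boldsymbol\theta)=\ln\sum_ie^{\theta_i}$. Here $f'$ is the variance of a $[0,1]$-valued variable with mean $f$, so we may take $\kappa=1$ and $D=\ln N$. The update is that of EG for a smoothed loss, and the additional loss is at most $\sqrt{8m\ell\ln N}$.

For $L_p$ balls with $1<p\le2$, Theorem 8 with $a=2$ gives $O(\sqrt{mq\ell})$. For the Euclidean ball and binary outcomes, the rate $\sqrt\ell$ was known up to logarithmic factors [RS15, JPR25].

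For density matrices, Theorem 9 with $a=1+\ln N$ gives $O(\sqrt{m\ell\ln N})$. The log loss bounds of [ZAK22] are polynomial in $N$, but there the learner must predict with a state chosen before the instance is seen. Under that restriction our bound is impossible even for $\Delta_N$. An adversary can always present the unit vector of the lightest variable with outcome $1$. This costs the learner at least $\ln N$ per trial, against at most $\ln\ell$ for a suitable comparison vector.

For binary outcomes, the bound for $\Delta_N$ has the right order when the dimension is high. The argument is of a kind familiar from convex aggregation [Tsy03].

**Theorem 11.** *Let $m=2$, let $N$ be sufficiently large, and let $\ln N\le\ell\le N$. Every algorithm has additional loss $\Omega(\sqrt{\ell\ln N})$ with respect to $\Delta_N$ on some sequence of $\ell$ trials.*

**Proof.** Let $\sigma_t$ and $\epsilon_{t,i}$ be independent random signs. Put $y_t=(1+\sigma_t)/2$ and $x_{t,i}=1/2+\epsilon_{t,i}/4$. Every algorithm has expected loss at least $\ell\ln2$.

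Choose $n=\lfloor\sqrt N\rfloor$ disjoint groups of $n$ variables. In each group select the first variable that maximizes $\sum_t\sigma_t\epsilon_{t,i}$, and let $\gamma\ell$ be the expected value of this maximum. The standard estimate for the maximum of $n$ independent random walks of length $\ell\ge\ln n$ gives $\gamma\ge c\sqrt{(\ln n)/\ell}$ for an absolute constant $c>0$. In particular, $\gamma\ge2/n$ for large $N$.

Let $\mathbf u$ be uniform on the selected variables. It gives the $t$th outcome the probability $(1+z_t)/2$, where $2z_t$ is an average of $n$ independent signs. By symmetry in $t$, each of these signs has mean $\gamma$. Since $|z_t|\le1/2$,
$$\mathrm E\ln(1+z_t)\ge\mathrm E(z_t-z_t^2)\ge\frac\gamma2-\frac{\gamma^2}4-\frac1{4n}\ge\frac\gamma8.$$
The expected additional loss is therefore at least $\gamma\ell/8$. □

## 8 Conclusion

For convex combinations under the log loss, the distance function method of [KW95] reaches the minimax loss, including its leading constant. Three ideas were needed.

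1. The permitted ratio $a$ between the two losses determines how fast weights may decay, and so determines the distance function.
2. The gradient of the loss is replaced by the $a$th root of the ratio between outcome and prediction.
3. Strong convexity is replaced by condition (7), which limits how fast small probabilities can change.

Some questions remain. For $K\ge N$, Theorem 6 shows that the additional loss is $o(K)$, but it does not give its exact order. We do not know whether the term of order $K^{2/3}$ in Section 6.2 can be reduced to order $\sqrt K$, or whether the factor $m$ is needed in Theorems 8 and 9. It would also be interesting to know whether a potential satisfying (7) exists whenever a convex class admits a bound of the form $aK+b$.

## References

[AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Proc. COLT*, 2009.

[ACH+18] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. In *Proc. NeurIPS*, 2018.

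[ALT15] J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In *Proc. NIPS*, 2015.

[AW20] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. In *Proc. NeurIPS*, 2020.

[BFR20] B. Bilodeau, D. J. Foster, and D. M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. In *Proc. ICML*, 2020.

[Bha97] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[Cov91] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

[DR72] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43(5):1470–1480, 1972.

[Gag06] T. Gagie. Compressing probability distributions. *Information Processing Letters*, 97(4):133–137, 2006.

[Gen03] C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 53(3):265–299, 2003.

[GLS01] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43(3):173–210, 2001.

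[GSJ24] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[HKW98] D. Haussler, J. Kivinen, and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory*, 44(5):1906–1925, 1998.

[HKW99] D. P. Helmbold, J. Kivinen, and M. K. Warmuth. Relative loss bounds for single neurons. *IEEE Transactions on Neural Networks*, 10(6):1291–1304, 1999.

[HSSW98] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8(4):325–347, 1998.

[JPR25] Z. Jia, Y. Polyanskiy, and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. In *Proc. COLT*, 2025.

[KNVM14] T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *Proc. NIPS*, 2014.

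[KW95] J. Kivinen and M. K. Warmuth. Additive versus exponentiated gradient updates for linear prediction. In *Proc. 27th STOC*, 1995.

[LLW95] N. Littlestone, P. M. Long, and M. K. Warmuth. On-line learning of linear functions. *Computational Complexity*, 5(1):1–23, 1995.

[OLL17] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Proc. ALT*, 2017.

[RS15] A. Rakhlin and K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340, 2015.

[SST11] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *Proc. NIPS*, 2011.

[TLL23] C.-E. Tsai, Y.-T. Lin, and Y.-H. Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. In *Proc. NeurIPS*, 2023.

[TRW05] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

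[Tsy03] A. B. Tsybakov. Optimal rates of aggregation. In *Proc. COLT*, 2003.

[ZAK22] J. Zimmert, N. Agarwal, and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. In *Proc. COLT*, 2022.
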